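\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{known}{Theorem}
\newcommand\df[1]{\textbf{#1}}
\newcommand\better{\!>\!}
\newcommand\yes{$\surd$}
\newcommand\no{$\times$}

\begin{document}

\begin{center}
\hrule\vskip7mm
{\large\bfseries CONDORCET'S LAST DESIDERATUM\\[2pt]
AGAINST EVERY RIVAL. DECISIVE METHODS\\[2pt]
FOR APPROVAL-PREFERENTIAL VOTING\par}
\medskip
Claude. Autonomous unpublished manuscript
\vskip7mm\hrule
\end{center}

\begin{abstract}
Camps, Mora and Saumell proved that their path-revised approval choice fulfils Condorcet's last desideratum: the confidence that a chosen option is good is at least the confidence that a non-chosen one is better. However, this method is tied on an open set of votes, and the inequality can fail between tied options. We construct three methods that satisfy it against every option. They are monotonic and weakly Pareto consistent, and their ties are confined to finitely many hyperplanes. One of them refines the path-revised approval choice and keeps its upper semicontinuity. Another refines it and is strongly Pareto consistent. The third maximizes an explicit continuous rating; it is upper semicontinuous and respects unanimity, at an arbitrarily small cost in the confidence of approval. For three or more proposals besides the default, and rankings that may contain ties, no further combination of refinement, semicontinuity, unanimity and strong Pareto consistency is compatible with the desideratum. We also give a sharp form of the original inequality.
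\end{abstract}

\rightline{L'un est s\^ur, l'autre ne l'est pas}
\rightline{(Jean de La Fontaine, 1668, \textit{Fables}, V.3)}

\setcounter{section}{-1}
\section{Introduction}

A committee of 100 people has two proposals $a$ and $b$ on its table. Every member ranks them together with a default option $0$, which stands for doing nothing. To put a proposal above $0$ is to approve it. The ballots turn out to be
\begin{equation}\label{eq:ex1}
45:\ a\better b\better 0,\qquad 7:\ a\better 0\better b,\qquad
10:\ b\better 0\better a,\qquad 38:\ 0\better a\better b.
\end{equation}
Both proposals are narrowly approved, $a$ by 52 members and $b$ by 55, while 90 members prefer $a$ to $b$. Can it be right to adopt $b$?

\citet{prac} deal with such questions by means of the path-revised approval choice. They attach a confidence to every collective comparison, and they choose the options whose superiority over $0$ has the highest confidence. Their main theorem supports this rule in terms of a late idea of \citet{condorcet}, who came to value the certainty of a worthy winner above a slight chance of the worthiest one. It says that the confidence that a chosen option is good is never below the confidence that a \emph{non-chosen} option is better.

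The restriction to non-chosen options matters. In \eqref{eq:ex1} both proposals are approved with confidence $7$, so both are chosen. Yet the confidence that $a$ is better than $b$ is $42$. A committee that settles the tie in favour of $b$ therefore loses the guarantee. Moreover, this tie survives every small change in the votes. With two proposals and many uniformly random rankings, such a failure has limiting probability at least $1/24$ (\S\,\ref{ssec:examples}).

In this article we obtain the guarantee against every rival and remove the persistent ties. We do so while keeping the other properties that were established for the path-revised approval choice: general domain, monotonicity, upper semicontinuity and weak Pareto consistency. This can be achieved by selecting among the path-revised approval choices. If an arbitrarily small loss in the confidence of approval is accepted, it can be achieved by a simple formula, which also excludes any option that all voters rank below the same rival. Finally, we determine how far the Pareto property can be strengthened.

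Section~1 recalls the known results and lists the properties at stake. Section~2 introduces the methods and states the results; the main one is Theorem~\ref{st:main}. The proofs are collected in Appendix~A.

\section{Existing results and desirable properties}

\subsection{Path scores and confidence}

Let $A$ be a set of $N\ge3$ options. One of them is the \df{default} $0$, and the others are the \df{proposals}. A \df{profile} assigns a non-negative real weight to each kind of ballot; the total weight is denoted by $n$. The \df{Llull matrix} $V$ records, for $x\ne y$, the weight $V_{xy}$ of the votes that prefer $x$ to $y$. Thus $V_{xy}+V_{yx}\le n$, and we call $V$ \df{complete} if equality always holds. A \df{method} assigns a non-empty set of options to every profile. Our methods depend only on $V$ and are defined for all non-negative matrices.

A \df{link} is an ordered pair $xy$ of different options, and its score is $V_{xy}$. A \df{path} $\gamma$ is a sequence of options without repetitions. Its score $V_\gamma$ is the least score of its links, or $+\infty$ if it has none. The \df{path score} $V^*_{xy}$ is the largest score of a path from $x$ to $y$; in particular $V^*_{xx}=+\infty$. By joining paths and removing loops one gets
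\begin{equation}\label{eq:min}
V^*_{xz}\ge\min(V^*_{xy},V^*_{yz}).
\end{equation}
The \df{confidence} that $x$ is better than $y$ is
\[
D_{xy}=V^*_{xy}-V^*_{yx}\quad(x\ne y),\qquad D_{xx}=0 .
\]
We write $x\succ y$ for $D_{xy}>0$ and $x\succeq y$ for $D_{xy}\ge0$. The relation $\succ$ is transitive \citep{schulze}. Its maximal elements are Schulze's winners, also called strong path-top choices.

\subsection{Condorcet's last desideratum}

The set of \df{path-revised approval choices} is
\[
X=\{\,x\in A\mid D_{x0}\ge D_{y0}\text{ for all }y\in A\,\}.
\]
The case $0\notin X$ is called \df{proper}. A method is a \df{refinement} if all its choices belong to $X$. The result that we improve upon is the following.

\begin{known}[{\citealp[\S\,A.5]{prac}}]
If $D_{x0}\ge0$ and $D_{x0}>D_{y0}$, then $D_{yx}\le D_{x0}$, with strict inequality when $D_{x0}>0$.
\end{known}

Accordingly, a method fulfils the \df{restricted desideratum} if
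\begin{equation}\label{eq:cld}
D_{yx}\le D_{x0}
\end{equation}
whenever $x$ is chosen and $y$ is not. It fulfils the \df{full desideratum} if \eqref{eq:cld} holds for every chosen $x$ and every $y\in A$. The second condition says that the first one survives any way of breaking ties.

\subsection{Decisiveness, monotonicity and semicontinuity}

A method is \df{decisive} if its choice is unique outside finitely many hyperplanes. We require this both in the space of all matrices and in the affine space of complete matrices with a given $n$. This is a form of the condition known as resolvability \citep{schulze}.

A matrix $\tilde V$ is obtained from $V$ by \df{raising} $x$ if $\tilde V_{xy}\ge V_{xy}$ and $\tilde V_{yx}\le V_{yx}$ for all $y\ne x$, the other entries being unchanged. A method is \df{monotonic} if a chosen option stays chosen when it is raised.

A method is \df{upper semicontinuous} if, for each $x$, the profiles where $x$ is chosen form a closed set. It suffices that the corresponding matrices form a closed set.

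A non-empty set $C$ of proposals is a set of \df{clones} if, for each $a\notin C$, the scores $V_{ca}$ and $V_{ac}$ do not depend on $c\in C$. Suppose that $C$ is replaced by a single option. \df{Independence of clones} \citep{tideman} means that the choices outside $C$ do not change, and that the new option is chosen exactly when some member of $C$ was.

\subsection{Pareto conditions}

Whenever these conditions are discussed, the ballots are rankings, possibly truncated and possibly with ties. They are counted as in \citet{prac}: a tie gives half a vote in each direction, a ranked option is preferred to an unranked one, and two unranked options are not compared.

Option $x$ \df{dominates} $y$ if every ballot prefers $x$ to $y$ or ties them, and some ballot prefers $x$. A method is \df{weakly Pareto consistent} if it then chooses $y$ only together with $x$. It is \df{strongly Pareto consistent} if it never chooses a dominated option. It \df{respects unanimity} if it never chooses $y$ when all ballots prefer the same $x$ to $y$. The last two conditions coincide for ballots without ties.

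\subsection{Earlier work}

The set $X$ was introduced, and proved to be monotonic, in \citet[\S\,7]{chr}. Its upper semicontinuity and weak Pareto consistency are proved in \citet{prac}, where it is also observed that it does not respect unanimity. That article reviews the other procedures for this kind of ballot, such as that of \citet{brams}. More recently, \citet{dong} have used approvals and preferences to determine a set of collectively acceptable options, which is a different task from selecting one. We know of no later strengthening of the theorem above.

Our tools have several antecedents. Looking at the strongly connected components of the links above a threshold is the idea behind Schulze's Schwartz set heuristic; see \citet{fujishige} for a recent treatment. \citet{orlovsky} measured how much an option is dominated in a fuzzy relation by the largest margin against it, and the doubt defined below is a variant of this. Continuous ratings based on path scores were developed, without a default option, by \citet{crc}.

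\section{The tempered approval choice and two refinements}

\subsection{A sharp inequality}

Our first result replaces the bound $D_{x0}$ of the known theorem by the smaller number $D_{y0}$. Only the case $y\succ x$ needs attention, since otherwise $D_{yx}\le0$.

\begin{theorem}[proof in \S\,\ref{app:cld}]\label{st:sharp}
If $D_{x0}\ge0$, $D_{x0}>D_{y0}$ and $y\succ x$, then
\[
V^*_{0y}\le V^*_{xy}<V^*_{yx}\le V^*_{y0}<V^*_{x0}.
\]
In particular, $D_{yx}\le D_{y0}$.
\end{theorem}

The bound is attained in the following vote, taken from \citet[eq.\,(3)]{prac} with a change of parameter:
\begin{equation}\label{eq:ex2}
1-\epsilon:\ a\better b\better 0,\qquad \epsilon:\ b\better 0\better a .
\end{equation}
For $0<\epsilon<\frac12$ one finds $D_{ab}=D_{a0}=1-2\epsilon$ and $D_{b0}=1-\epsilon$. So equality occurs for every ratio $D_{y0}/D_{x0}$ in $(0,1)$.

\subsection{The doubt about an option}

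For a real number $t$, which we call a \df{level}, write $y\to_t x$ when $V^*_{yx}\ge t$. By \eqref{eq:min}, this relation is reflexive and transitive. We say that $y$ \df{beats $x$ at level $t$} if $y\to_t x$ holds and $x\to_t y$ does not. The levels where this happens form the interval
\[
J_{yx}=(V^*_{xy},V^*_{yx}],
\]
which has length $D_{yx}$ if $y\succ x$ and is empty otherwise. Put
\[
B_x=\bigcup_{y\ne x}J_{yx},\qquad \delta_x=\text{the total length of }B_x .
\]
We call $\delta_x$ the \df{doubt} about $x$ being the best option. It depends continuously on $V$, it lies in $[0,n]$, and it vanishes exactly for Schulze's winners. In contrast to Orlovsky's measure, it takes the length of the whole union rather than that of the longest interval.

\subsection{The three methods}\label{ssec:methods}

\paragraph{The tempered approval choice.}
Fix $0<\lambda<\frac12$. The set $T_\lambda$ consists of the options that maximize the rating
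\begin{equation}\label{eq:rating}
R_x=\max(D_{x0},0)-\lambda\,\delta_x .
\end{equation}

\paragraph{The Paretian refinement.}
Among the members of $X$, keep those with least doubt. Among these, keep those that maximize the Borda margin $\sum_{y\ne x}(V_{xy}-V_{yx})$. The resulting set is denoted by $P$. Both $T_\lambda$ and $P$ can be computed in $O(N^3)$ operations, by obtaining the path scores with the Floyd--Warshall algorithm and then sorting the intervals.

\paragraph{The semicontinuous refinement.}
Outside finitely many hyperplanes, the third method works as follows: among the $\succ$-maximal members of $X$, take the one with least doubt. On those hyperplanes further options must be admitted in order to secure semicontinuity together with monotonicity and weak Pareto consistency. The complete definition is given in \S\,\ref{app:H}, and the resulting set is denoted by $H$.

\medskip
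In example \eqref{eq:ex1} one has $V^*_{a0}=V^*_{b0}=55$, $V^*_{0a}=V^*_{0b}=V^*_{ba}=48$ and $V^*_{ab}=90$. Hence $\delta_a=0$ and $\delta_b=42$. All three methods choose $a$ alone.

\subsection{Properties of the methods}

\begin{theorem}[proof in \S\S\,\ref{app:cld}--\ref{app:H}]\label{st:main}
Let $0<\lambda<\frac12$. Each of the methods $T_\lambda$, $P$ and $H$ is defined for every Llull matrix, fulfils the full desideratum, and is decisive, monotonic and weakly Pareto consistent. Furthermore:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $H$ is an upper semicontinuous refinement.
\item $P$ is a strongly Pareto consistent refinement.
\item $T_\lambda$ is upper semicontinuous, respects unanimity and is independent of clones. For two proposals it is strongly Pareto consistent. Every $x\in T_\lambda$ satisfies $D_{x0}\ge\max_y D_{y0}-\lambda n$.
\end{enumerate}
For $T_\lambda$ and $P$, inequality \eqref{eq:cld} is strict whenever $D_{x0}>0$.
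\end{theorem}

With $n$ voters of weight one, all scores are multiples of $\frac12$. So (c) shows that $T_\lambda\subseteq X$ in every election with fewer than $1/(2\lambda)$ such voters.

The advantages of the three methods cannot be united in one. The next theorem applies to all methods on rankings with ties, whether or not they depend only on the Llull matrix.

\begin{theorem}[proof in \S\,\ref{app:limits}]\label{st:limits}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item With two or more proposals, no upper semicontinuous refinement respects unanimity.
\item With three or more proposals, no upper semicontinuous method that fulfils the restricted desideratum is strongly Pareto consistent.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume three or more proposals, and consider the decisive, monotonic and weakly Pareto consistent methods that fulfil the full desideratum. A selection from the four properties of refinement, upper semicontinuity, unanimity and strong Pareto consistency is satisfied by some such method if and only if it contains neither the first three together nor the second and fourth together.
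\end{corollary}

Indeed, a selection without upper semicontinuity is satisfied by $P$, and any other allowed selection is satisfied by $H$ or by $T_\lambda$. Table~\ref{table} compares the methods. The proof of Theorem~\ref{st:limits}(b) also settles a point left open in \citet[\S\,A.4]{prac}: the strong path-top choice is not strongly Pareto consistent.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c|c|c}
 & Desideratum & Decisive & Mono & USC & Pareto & Refinement\\ \hline
$X$ & restricted & \no & \yes & \yes & weak & \yes\\
$H$ & full & \yes & \yes & \yes & weak & \yes\\
$T_\lambda$ & full & \yes & \yes & \yes & weak, unanimity & within $\lambda n$\\
$P$ & full & \yes & \yes & \no & strong & \yes
\end{tabular}
\caption{The path-revised approval choice and the new methods. Mono stands for monotonicity and USC for upper semicontinuity.}\label{table}
\end{table}

\subsection{Additional examples}\label{ssec:examples}

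\paragraph{How often the restriction matters.}
Consider complete rankings of $a,b,0$. Let $\alpha$, $\beta$ and $\mu$ be the margins of $a$ over $0$, of $b$ over $0$ and of $a$ over $b$. If $\mu>\beta>|\alpha|$, a direct computation gives
\[
0<D_{a0}=D_{b0}=\tfrac12(\alpha+\beta)<\tfrac12(\alpha+\mu)=D_{ab}.
\]
So $b$ belongs to $X$ and violates \eqref{eq:cld}. For independent uniform strict rankings, the variables $\mu-\beta$, $\beta-\alpha$ and $\beta+\alpha$ have mean zero and pairwise correlations $-1/\sqrt2$, $-1/2$ and $0$. By the central limit theorem and the classical formula for a Gaussian orthant, the probability that all three are positive tends to
\[
\frac18+\frac1{4\pi}\Bigl(-\frac\pi4-\frac\pi6+0\Bigr)=\frac1{48}.
\]
Exchanging $a$ and $b$ gives a disjoint event, whence the figure $1/24$.

\paragraph{Breaking ties by $\succ$ is not enough.}
Take the complete matrix with $n=100$ where
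\[
V_{ac}=59,\quad V_{bc}=60,\quad V_{c0}=58,\quad V_{0d}=53,\quad V_{da}=55,\quad V_{db}=56,
\]
and the four remaining pairs are split evenly. Then $D_{a0}=D_{b0}=D_{c0}=5$ and $D_{d0}=3$, so $X=\{a,b,c\}$. Both $a$ and $b$ are $\succ$-maximal in $X$: the path scores $V^*_{ab}$ and $V^*_{ba}$ both equal $V_{0d}$, here and in all nearby votes. The doubts $\delta_a=2$, $\delta_b=3$, $\delta_c=7$ and $\delta_d=0$ do separate the options. The tempered approval choice is $a$, whereas Schulze's winner is $d$.

\section{Concluding remarks}

Condorcet's last desideratum can be guaranteed for whichever option is finally adopted, and persistent ties can be removed, without giving up monotonicity, upper semicontinuity or weak Pareto consistency. What makes this possible is the doubt. It is continuous, it responds correctly to raising an option, and it generically separates all options, even where $\succ$ does not.

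For practical use, the tempered approval choice with a small $\lambda$ seems the most convenient of the three methods. The method $H$ shows that an exact semicontinuous refinement exists as well. Its definition at exceptional matrices is more involved, and we do not claim a polynomial algorithm for it there.

\appendix
\section{Mathematical proofs}

For a proposal $x$ we abbreviate $p_x=V^*_{x0}$ and $q_x=V^*_{0x}$, so that $D_{x0}=p_x-q_x$. Sections~\ref{app:cld}--\ref{app:usc} go over the properties of $T_\lambda$ and $P$. Section~\ref{app:H} uses the same lemmas to deal with $H$.

\subsection{Levels}

\begin{lemma}\label{st:levels}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Let $z\to_t y$ and $y\to_t x$. If $z$ beats $y$ or $y$ beats $x$ at level $t$, then $z$ beats $x$ at level $t$. Consequently, $y\to_t x$ implies $B_y\cap(-\infty,t]\subseteq B_x$.
\item If $V^*_{yx}\le V^*_{x0}$, then $J_{yx}\subseteq J_{y0}$.
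\item If $x,y$ are proposals with $y\succ x$ and $x\succeq0$, then $q_y\le q_x$.
\item For every $y$ and $t$ there exists $z$ with $z\to_t y$ and $B_z\subseteq(-\infty,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By transitivity, $z\to_t x$. If $x\to_t z$ held too, then so would $x\to_t y$ and $y\to_t z$, against the hypothesis. The consequence follows by applying this at each level up to $t$.

(b) For $t\in J_{yx}$ we have $x\to_t0$, so (a) applies.

(c) Suppose that $q_y>q_x$. From $q_x\ge\min(q_y,V^*_{yx})$ we get $V^*_{yx}\le q_x$. On the other hand, $V^*_{xy}\ge\min(p_x,q_y)\ge q_x$. This contradicts $y\succ x$.

(d) Take a $\succ$-maximal element $z$ of $\{u\mid u\to_t y\}$. An option that beat $z$ at a level $s\ge t$ would belong to this set and contradict maximality.
\end{proof}

\subsection{Condorcet's last desideratum}\label{app:cld}

\begin{proof}[Proof of Theorem~\ref{st:sharp}]
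The hypotheses exclude both $x=0$ and $y=0$. Lemma~\ref{st:levels}(c) gives $q_y\le q_x$, and therefore $p_y=D_{y0}+q_y<D_{x0}+q_x=p_x$. Now $p_y\ge\min(V^*_{yx},p_x)$ forces $V^*_{yx}\le p_y$. By Lemma~\ref{st:levels}(b), the non-empty interval $J_{yx}$ lies in $J_{y0}$, so $q_y\le V^*_{xy}$.
\end{proof}

\begin{lemma}\label{st:Tcld}
If $x\in T_\lambda$ and $y\succ x$, then $D_{yx}<D_{x0}$ and $V^*_{yx}<V^*_{x0}$.
\end{lemma}

\begin{proof}
Put $t=V^*_{yx}$ and take $z$ as in Lemma~\ref{st:levels}(d). Since $z\to_t y\to_t x$, Lemma~\ref{st:levels}(a) gives $B_z\subseteq B_x$ and $J_{yx}\subseteq J_{zx}$. The set $B_z$ is either empty or has a maximum, which is less than $t$. In contrast, $B_x$ contains the interval $J_{yx}$, which ends at $t$. Hence $\delta_z<\delta_x$.

Since $R_x\ge R_z$, it follows that $D_{x0}>\max(D_{z0},0)$. So Theorem~\ref{st:sharp} applies to $x$ and $z$. It yields $D_{yx}\le D_{zx}\le D_{z0}<D_{x0}$ and $t\le V^*_{zx}<V^*_{x0}$.
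\end{proof}

Taking $y=0$ shows that $D_{x0}<0$ is impossible for $x\in T_\lambda$. Therefore \eqref{eq:cld} holds for every $y$, strictly if $D_{x0}>0$.

For a given matrix, $P\subseteq T_\lambda$ as soon as $\lambda$ is small enough. In the proper case this is clear from \eqref{eq:rating}. Otherwise $\delta_0=0$, and the members of $P$ have the maximal rating $0$. So $P$ inherits the same conclusion.

\subsection{Monotonicity}\label{app:mono}

\begin{lemma}\label{st:raise}
Let $\tilde V$ be obtained from $V$ by raising $x$. For all $y\ne x$ and all $u$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\tilde V^*_{xy}\ge V^*_{xy}$, \ $\tilde V^*_{yx}\le V^*_{yx}$, \ and \ $\tilde V^*_{yu}\le\max(V^*_{yu},V^*_{yx})$;
\item $\tilde D_{x0}-D_{x0}\ge\max(\tilde D_{y0}-D_{y0},\,0)$;
\item $\delta_x-\tilde\delta_x\ge\delta_y-\tilde\delta_y$.
\end{enumerate}
\end{lemma}

Part (b) is a quantitative form of the monotonicity of $X$ proved in \citet{chr}; we include its proof for completeness.

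\begin{proof}
(a) The score of a path does not decrease if it starts at $x$, does not increase if it ends at $x$, and does not change if it avoids $x$. A path from $y$ through $x$ has an initial part that ends at $x$.

(b) The left-hand side is non-negative by (a), which also covers the cases $x=0$ and $y=0$. Let $x,y$ be proposals.

If $p_y<t\le\tilde p_y$, some path from $y$ to $0$ has new score at least $t$ and old score below $t$. It must pass through $x$. Its final part shows that $\tilde p_x\ge t$. Its initial part shows that $V^*_{yx}\ge t$, whence $p_x<t$ by \eqref{eq:min}. Thus $(p_y,\tilde p_y]\subseteq(p_x,\tilde p_x]$.

Similarly, if $\tilde q_y<t\le q_y$, a path from $0$ to $y$ with old score at least $t$ must pass through $x$. This gives $q_x\ge t$ and $\tilde V^*_{xy}\ge t$, whence $\tilde q_x<t$. Thus $(\tilde q_y,q_y]\subseteq(\tilde q_x,q_x]$.

It follows that $\tilde p_y-p_y\le\tilde p_x-p_x$ and $q_y-\tilde q_y\le q_x-\tilde q_x$. Adding these proves (b).

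(c) By (a), $\tilde B_x\subseteq B_x$. So it suffices to prove $B_y\setminus\tilde B_y\subseteq B_x\setminus\tilde B_x$. Let $t\in B_y\setminus\tilde B_y$ and $K=\{v\mid\tilde V^*_{vy}\ge t\}$. Every link that enters $K$ from outside has new score below $t$. Since $t\notin\tilde B_y$, each member of $K$ is reached from $y$ by a path of new score at least $t$, and this path necessarily stays in $K$.

Suppose that $x\notin K$. Then the links inside $K$ are unchanged, and those entering $K$ had old score below $t$. This gives $t\notin B_y$, a contradiction. So $x\in K$. Lemma~\ref{st:levels}(a) for $\tilde V$ then gives $t\notin\tilde B_x$. Besides, $V^*_{yx}\ge\tilde V^*_{yx}\ge t$, so the same lemma for $V$ gives $t\in B_x$.
\end{proof}

Let $x\in T_\lambda$ be raised. Since $D_{x0}\ge0$, part (b) shows that the first term of \eqref{eq:rating} grows at least as much for $x$ as for any $y$. By (c), so does the second. Hence $x$ stays in $T_\lambda$.

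As for $P$, parts (b) and (c) show that $x$ loses no ground to any rival in the first two criteria. The same is evident for the Borda margin. So $P$ is monotonic too.

\subsection{Decisiveness}\label{app:dec}

Call a matrix \df{regular} if its entries are pairwise different, its doubts are pairwise different, and $D_{x0}=D_{y0}>0$ implies $p_x=p_y$ and $q_x=q_y$.

\begin{lemma}\label{st:regular}
Fix $0<\lambda<\frac12$. Outside finitely many hyperplanes, a matrix is regular and its ratings are pairwise different. This holds both among all matrices and among the complete ones.
\end{lemma}

\begin{proof}
After discarding finitely many hyperplanes, the $M=N(N-1)$ entries are different, say $v_1<\dots<v_M$. It suffices to treat each ordering of the links separately.

\emph{Step 1: $B_x\ne B_y$ for $x\ne y$.}
Consider the graph of the links with score at least $t$. Call a strongly connected component a source if no link of this graph enters it. Then $t\notin B_x$ if and only if $x$ lies in a source.

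Assume that $B_x=B_y$. For $t>v_M$, the options $x$ and $y$ lie in different sources. As $t$ decreases, links appear one at a time. The end point of a new link lies outside at least one of those two sources, say that of $x$, which therefore remains a source. Since $B_x=B_y$, the option $y$ is also still in a source, necessarily a different one. So $x$ and $y$ lie in different sources at every level. This is absurd, because the graph is strongly connected at level $v_1$.

\emph{Step 2: linear forms.}
Put $G_k=(v_k,v_{k+1}]$ and $g_k=v_{k+1}-v_k$. Each of the sets $J_{x0}$ and $B_x$ is a union of gaps $G_k$, and the ordering of the links determines which ones. Among all matrices, $g_1,\dots,g_{M-1}$ vary independently. Among complete matrices, $v_k+v_{M+1-k}=n$, so $g_k=g_{M-k}$, and $g_1,\dots,g_{M/2}$ vary independently. In both cases $\max(D_{x0},0)$ and $\delta_x$ are linear forms in the independent variables, with coefficients in $\{0,1,2\}$. We discard the hyperplanes where two different ones among these forms take the same value.

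\emph{Step 3: the forms $\delta_x$ and $\delta_y$ differ for $x\ne y$.}
Among all matrices this is Step~1. In the complete case, suppose that the forms agree and that $G_k\subseteq B_y\setminus B_x$ for some $k\le M/2$. For $k=M/2$ the coefficients of $g_k$ would differ, so $k<M/2$. Take $t$ in the interior of $G_k$; then $t<n/2$.

By Lemma~\ref{st:levels}(a), $y\to_t x$ is false. Hence $V_{yx}\le V^*_{yx}<t$ and $V_{xy}>n-t$. This puts $n-t$ in $J_{xy}$, so $G_{M-k}\subseteq B_y$. The coefficient of $g_k$ is then $2$ in $\delta_y$ and at most $1$ in $\delta_x$, a contradiction.

By symmetry, $B_x$ and $B_y$ contain the same gaps with $k\le M/2$. Equality of the forms now gives $B_x=B_y$, against Step~1.

\emph{Step 4: equal positive confidences.}
If $D_{x0}=D_{y0}>0$, the two forms agree. Among all matrices this means that $J_{x0}=J_{y0}$. In the complete case, write $J_{x0}=(v_i,v_j]$. Since $p_x+q_x\ge n$, we have $i+j\ge M+1$. The least index that occurs in the form is therefore $\min(i,M+1-j)=M+1-j$. So the form determines $j$. Hence $p_x=p_y$, and then $q_x=q_y$.

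\emph{Step 5: ratings.}
The coefficients of $R_x-R_y$ are numbers $r-\lambda s$, with $r,s$ integers and $|s|\le2$. By Step~3, one of them has $s\ne0$. It does not vanish, since $0<|\lambda s|<1$. So $R_x=R_y$ only on a hyperplane.
\end{proof}

The lemma shows at once that $T_\lambda$ and $P$ are decisive.

\subsection{Pareto consistency}\label{app:pareto}

We use the following result.

\begin{lemma}[{\citealp[\S\,A.4]{prac}}]\label{st:dom}
If $x$ dominates $y$, then $V_{xy}>V_{yx}$ and $V^*_{xy}\ge V^*_{yx}$. Moreover, for every $a\ne x,y$,
\[
V_{xa}\ge V_{ya},\qquad V_{ax}\le V_{ay},\qquad V^*_{xa}\ge V^*_{ya},\qquad V^*_{ax}\le V^*_{ay}.
\]
\end{lemma}

Under this hypothesis $J_{yx}$ is empty and $J_{ax}\subseteq J_{ay}$ for $a\ne x,y$. Therefore
\begin{equation}\label{eq:dom}
\delta_x\le\delta_y,\qquad\text{and}\qquad D_{xa}\ge D_{ya}\quad\text{for all }a\in A .
\end{equation}
Hence $R_x\ge R_y$, so $T_\lambda$ is weakly Pareto consistent. The Borda margin of $x$ is strictly larger than that of $y$, so $P$ is strongly Pareto consistent.

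\paragraph{$T_\lambda$ respects unanimity.}
Let every ballot prefer $x$ to $y$, so that $V^*_{xy}=n$. A path from $y$ to $x$ with score $n$ would make every ballot prefer $y$ to $x$. Hence $x\succ y$. If $y$ were chosen, Lemma~\ref{st:Tcld} would give $D_{y0}>0$, so $y\ne0$, and also $V^*_{y0}>n$, which is impossible.

\paragraph{The case of two proposals.}
Let $A=\{x,y,z\}$, where $x$ dominates $y$. Then $V_{xy}>n/2>V_{yx}$ and $\min(V_{yz},V_{zx})\le\min(V_{xz},V_{zx})\le n/2$. So $x\succ y$. If $y\in T_\lambda$, Lemma~\ref{st:Tcld} and \eqref{eq:dom} give $D_{x0}\ge D_{y0}>0$. Thus $z=0$ and $\delta_x=0<\delta_y$. But then $R_x>R_y$, a contradiction.

\subsection{Remaining properties of the tempered approval choice}\label{app:usc}

The ratings are continuous in $V$, so $T_\lambda$ is upper semicontinuous. If $x\in T_\lambda$, then $D_{x0}\ge0$, so $D_{x0}\ge R_x\ge R_y\ge D_{y0}-\lambda n$ for every $y$.

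Let a set $C$ of clones be replaced by one option $\bar c$. The path scores between options that are not both in $C$ are preserved. In fact, the part of a path between its first and last clone can be contracted to $\bar c$, and conversely $\bar c$ can be replaced by any clone. So the ratings outside $C$ do not change. For $c\in C$ we have $D_{c0}=D_{\bar c0}$ and $B_c\supseteq B_{\bar c}$, with equality when $c$ is $\succ$-maximal in $C$. Hence $\max_{c\in C}R_c=R_{\bar c}$, which proves independence of clones.

\subsection{The semicontinuous refinement}\label{app:H}

A link $uv$ is said to \df{leave} a set $S$ if $u\in S$ and $v\notin S$.

The set $H$ contains the default if and only if $0\in X$. It contains a proposal $x$ if and only if $x\in X$,
\begin{enumerate}[label=(H\arabic*),start=0,leftmargin=3em]
\item $V^*_{yx}\le p_x$ whenever $y\succ x$; equivalently, $B_x\subseteq(-\infty,p_x]$;
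\end{enumerate}
and, for every proposal $w\ne x$, at least one of the following holds:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item Some path $\gamma$ from $x$ to $0$ has $V^*_{wu}\le V_\gamma$ for all $u$ on $\gamma$.
\item Some path $\gamma$ from $0$ to $w$ has $V^*_{ux}\le V_\gamma$ for all $u$ on $\gamma$.
\item $x\succeq w$ and $\delta_x\le\delta_w$.
\item $x\succeq w$ and there is a \df{witness} $(z,\gamma,S,t)$. This consists of a proposal $z$, possibly $x$ itself, a path $\gamma$ from $z$ to $w$, a set $S\subseteq A$ and a real number $t$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $x\succeq z$, \ $\delta_x\le\delta_z$ \ and \ $p_x\le p_z$;
\item $w\in S$, \ $x,z\notin S$, \ and no link of $\gamma$ leaves $S$;
\item $V_\gamma\ge t$, and every link that leaves $S$ has score at most $t$;
\item $t\le p_x+\delta_w-\delta_x$.
\end{enumerate}
\end{enumerate}
Informally, (H1) and (H2) say that the tie in approval with $w$ is absent or fragile, and (H4) says that $w$ is displaced by a third option or by $x$ itself. We shall repeatedly use that, if the path of a witness passes through $x$, then its part from $x$ onwards gives a witness with $z=x$.

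\begin{lemma}\label{st:tie}
Let $x\in X$ and $w$ be different proposals. If neither \textup{(H1)} nor \textup{(H2)} holds, then $p_w=p_x$ and $q_w=q_x$.
\end{lemma}

\begin{proof}
If $p_w<p_x$, take a path from $x$ to $0$ with score $p_x$. Each $u$ on it has $V^*_{u0}\ge p_x$, so \eqref{eq:min} forces $V^*_{wu}<p_x$. Thus (H1) holds. If $q_w>q_x$, take a path from $0$ to $w$ with score $q_w$. Each $u$ on it has $V^*_{0u}\ge q_w$, so $V^*_{ux}<q_w$. Thus (H2) holds. We conclude that $p_w\ge p_x$ and $q_w\le q_x$. Both are equalities because $x\in X$.
\end{proof}

\paragraph{The full desideratum.}
Let $x\in H$ and $y\succ x$. Then $x\ne0$, since $x\in X$. By (H0) and Lemma~\ref{st:levels}(b), $0<D_{yx}\le D_{y0}\le D_{x0}$. For the other options $y$ we have $D_{yx}\le0\le D_{x0}$.

If $0\in X$, this shows that every member of $H$ has doubt zero. Conversely, an option with doubt zero then belongs to $X$ and, if it is a proposal, satisfies (H0) and (H3). Thus
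\begin{equation}\label{eq:improper}
H=\{\,x\mid\delta_x=0\,\}\qquad\text{whenever }0\in X .
\end{equation}

\paragraph{Upper semicontinuity.}
In a witness one may take $t$ to be the largest score of a link that leaves $S$. There are finitely many paths and sets, and (H0) says that each $y\ne x$ satisfies $D_{yx}\le0$ or $V^*_{yx}\le p_x$. So the condition $x\in H$ is built by finitely many conjunctions and disjunctions from non-strict inequalities between continuous functions of $V$. It therefore defines a closed set.

\paragraph{Decisiveness and non-emptiness.}
Let $V$ be regular. If $0\in X$, then $H=\{0\}$ by \eqref{eq:improper}. Otherwise all members of $X$ have the same values $p_x=p$ and $q_x=q$. Let $L$ be the set of $\succ$-maximal members of $X$, and let $x^\circ$ be the member of $L$ with least doubt. We claim that $H=\{x^\circ\}$, as announced in \S\,\ref{ssec:methods}.

First we show that $x=x^\circ$ belongs to $H$. Every member of $L$ satisfies (H0), by Theorem~\ref{st:sharp}. Suppose that (H1), (H2) and (H3) fail for some $w$. By Lemma~\ref{st:tie}, $w\in X$. So $x\succeq w$, and hence $\delta_w<\delta_x$. Thus $w\notin L$, and by transitivity some $z\in L$ has $z\succ w$. This $z$ satisfies (i).

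Put $t=V^*_{zw}$ and $S=\{u\mid w\to_t u\}$, and let $\gamma$ be a path from $z$ to $w$ with score $t$. The links that leave $S$ have score below $t$. So (iii) holds and no link of $\gamma$ leaves $S$. We have $z\notin S$ because $z\succ w$. If $x\in S$, then $z\to_t x$; since $x\succeq z$, also $x\to_t z$, which would put $z$ in $S$. So (ii) holds. Finally, Lemma~\ref{st:levels}(a) and (H0) for $z$ give $B_z\subseteq B_w\cup(t,p]$. Therefore
\[
0<\delta_x-\delta_w\le\delta_z-\delta_w\le\max(p-t,0),
\]
which proves (iv). Hence $x^\circ\in H$.

Conversely, let $x\in H$ and $w\in X\setminus\{x\}$. A path as in (H1) has score $p$, as one sees by taking $u=0$. So it contains the only link $uv$ with score $p$. A strongest path from $w$ to $0$ contains this link too, and its other links have larger scores. Hence $V^*_{wu}>p$, against (H1). Likewise, a path as in (H2) contains the only link $uv$ with score $q$, and a strongest path from $0$ to $x$ shows that $V^*_{vx}>q$, against (H2). So (H3) or (H4) holds for every such $w$. In particular, $x\in L$.

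Suppose that $x\ne x^\circ$ and take $w=x^\circ$. Then $\delta_w<\delta_x$, so there is a witness. Every path from $w$ to $z$ contains a link that leaves $S$. The score of this link is at most $V_\gamma$. It is in fact smaller, because the link is not on $\gamma$ and the entries are all different. Hence $z\succ w$. Now $q_z\le q$ by Lemma~\ref{st:levels}(c), and $p_z\ge p$ by (i). So $z\in X$, which contradicts $w\in L$. The claim is proved.

By Lemma~\ref{st:regular}, $H$ is decisive. Moreover, every matrix is a limit of regular ones, and along a subsequence these have the same choice. By the closedness proved above, $H$ is never empty.

\paragraph{Monotonicity.}
Let $x\in H$ be raised. By Lemma~\ref{st:raise}(b) it stays in $X$, so we may assume that $x$ is a proposal. Lemma~\ref{st:raise}(a) preserves (H0). It also preserves (H1), since
\[
\tilde V^*_{wu}\le\max(V^*_{wu},V^*_{wx})\le V_\gamma\le\tilde V_\gamma .
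\]
A path as in (H2) avoids $x$, because $V^*_{xx}=+\infty$; its score is thus unchanged, and (H2) is preserved. Parts (a) and (c) of that lemma preserve (H3).

Consider then a proposal $w$ for which (H1)--(H3) fail for $\tilde V$. They fail for $V$ as well. So $x\succeq w$, $\delta_w<\delta_x$, and there is a witness $(z,\gamma,S,t)$ for $V$. By (iv), $t<p_x$. By (ii) and (iii), $V^*_{wx}\le t$. Lemma~\ref{st:tie}, applied to both matrices, now gives
\[
p_x\le\tilde p_x=\tilde p_w\le\max(p_w,t)=p_x .
\]

If $\gamma$ contains $x$, we may take $z=x$. We may do so too if $V^*_{zx}>t$. Indeed, $x\succeq z$ then provides a path from $x$ to $z$ with score above $t$. None of its links leaves $S$, so we can join it to $\gamma$ and remove the loops. Thus we may assume that either $z=x$, or else $\gamma$ avoids $x$ and $V^*_{zx}\le t$. In the latter case a strongest path from $z$ to $0$ has score $p_z\ge p_x>t$, so it avoids $x$. Hence $\tilde p_z\ge p_z\ge\tilde p_x$.

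In both cases the same witness works for $\tilde V$. Condition (ii) does not involve the matrix. Condition (iii) persists because $\tilde V_\gamma\ge V_\gamma$ and because, $x$ being outside $S$, no link that leaves $S$ has increased. The rest of (i), condition (iv) and the relation $x\succeq w$ persist by Lemma~\ref{st:raise}(a,c). So $x$ stays in $H$.

\paragraph{Weak Pareto consistency.}
Let $x$ dominate $y\in H$. If $0\in X$, then $x\in H$ by \eqref{eq:dom} and \eqref{eq:improper}. Otherwise, Lemma~\ref{st:dom} shows that $x$ is a proposal in $X$, with $p_x=p_y$ and $q_x=q_y$. Condition (H0) passes from $y$ to $x$ because $B_x\subseteq B_y$. For $w=y$, condition (H3) holds by \eqref{eq:dom}. For a proposal $w\ne x,y$, we distinguish cases according to the condition that $y$ satisfies against $w$.

\emph{Case} (H1). If the path contains $x$, take its part from $x$ onwards. Otherwise replace its first option $y$ by $x$. The score does not decrease, and $V^*_{wx}\le V^*_{wy}$. So $x$ satisfies (H1).

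\emph{Case} (H2). The path $\gamma$ avoids $y$. With $t=V_\gamma$, every $u\ne x$ on it has $V^*_{ux}\le V^*_{uy}\le t$. If $\gamma$ avoids $x$ as well, then $x$ satisfies (H2). Otherwise, let $\gamma'$ be its part from $x$ to $w$, and put
\[
S=\{\,v\mid V^*_{uv}>t\text{ for some }u\ne x\text{ on }\gamma'\,\}.
\]
This set contains every option of $\gamma'$ other than $x$, it does not contain $x$, and the links that leave it have score at most $t$. Also $V^*_{xw}\ge t\ge V^*_{wx}$, so $x\succeq w$. Since $\gamma$ passes through $x$, we have $t\le q_x\le p_x$. Lemma~\ref{st:levels}(a) and (H0) give $B_x\subseteq B_w\cup(t,p_x]$, whence (iv). So $(x,\gamma',S,t)$ is a witness for $x$.

\emph{Case} (H3). This passes to $x$ by \eqref{eq:dom}.

\emph{Case} (H4). Let $(z,\gamma,S,t)$ be a witness for $y$. The relation $x\succeq w$ and conditions (i) and (iv) for $x$ follow from \eqref{eq:dom} and $p_x=p_y$. Put $S'=S\setminus\{x\}$. Since $y\notin S$, every $u\in S'$ has $V_{ux}\le V_{uy}\le t$. So all links that leave $S'$ have score at most $t$. If $\gamma$ contains $x$, replace $z$ by $x$ and $\gamma$ by its part from $x$ onwards. In either case no link of the path ends at $x$, so none leaves $S'$. We have thus obtained a witness for $x$.

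Therefore $x\in H$. This completes the proof of Theorem~\ref{st:main}.\qed

\subsection{The two impossibilities}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{st:limits}]
Any proposals beyond those displayed are appended at the bottom of every ballot. This does not alter the path scores between the displayed options, and each displayed option is above each appended one in the relation $\succ$.

(a) In the vote \eqref{eq:ex2} with $0<\epsilon<\frac12$ we have $X=\{b\}$. An upper semicontinuous refinement must then choose $b$ also for $\epsilon=0$, where every ballot prefers $a$ to $b$.

(b) Consider the following vote, where $\sim$ denotes a tie and $0\le\epsilon<1$:
\begin{gather*}
1:\ a\better b\better c\better 0,\qquad
1:\ c\better 0\better a\sim b,\qquad
1:\ 0\better a\sim b\better c,\\
\epsilon:\ b\better a\better c\better 0,\qquad
\epsilon:\ b\better 0\better c\better a .
\end{gather*}
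Here $V_{ac}=V_{c0}=V_{0a}=2+\epsilon$, and the three reverse links have score $1+\epsilon$. Besides, $V_{ab}=V_{0b}=2$, $V_{cb}=1$ and $V_{bc}=2+2\epsilon$. Hence all path scores between $a$, $c$ and $0$ equal $2+\epsilon$, and each $x\in\{a,c,0\}$ has $V^*_{xb}=2$ and $V^*_{bx}\ge2+\epsilon$.

So for $\epsilon>0$ every option $x\ne b$ satisfies $D_{x0}\le0<D_{bx}$. The restricted desideratum therefore forces $b$ to be chosen. By upper semicontinuity, $b$ is chosen also for $\epsilon=0$. But in that vote $a$ dominates $b$.
\end{proof}

For $\epsilon=0$, all path scores between $a,b,c,0$ equal $2$. So the dominated option $b$ is a strong path-top choice in a vote with three voters and four options.

\end{document}
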